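\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,a4wide}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathbb{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\p}{\mathfrak{p}}
\newcommand{\rp}{\tilde{\mathfrak{p}}}
\newcommand{\en}{\tilde{\mathfrak{e}}_n}

\title{An elementary proof of the rates of frequentistic approximation\\ to Bayesian prevision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} Let $q_n$ be the posterior distribution, $p_{n,m}$ the predictive distribution of $m$ further observations, and $\en$ the empirical measure, after $n$ terms of an exchangeable sequence. Cifarelli, Dolera and Regazzini (2016) found almost sure rates at which $q_n$ approaches $\delta_{\en}$, and $p_{n,m}$ approaches $\en^m$, for three types of probability distance. We deduce all three of their theorems from one elementary estimate for sums of bounded random numbers, together with Jensen's inequality and L\'evy's martingale convergence theorem. The proof invokes neither a maximal inequality for normed sums nor the law of the iterated logarithm. It also halves the constant in the first theorem, weakens the hypothesis of the second, and improves the rates in the third.

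\section{Introduction}

A statistician who regards observations as exchangeable expects previsions to come close to observed frequencies as data accumulate. Cifarelli, Dolera and Regazzini (2016), henceforth CDR,\footnote{All numbered references to CDR, and all comments on it, concern the arXiv version of February 2016.} showed that this happens at a deterministic rate, almost surely (a.s.) under the exchangeable law itself. Their main result has three forms, Theorems 3, 4 and 5 of that paper. These concern a metric built from test functions, the Gini--Monge--Wasserstein metric and the Prokhorov metric, respectively. The present paper gives one short proof for all of them.

The original argument bounds each distance in terms of a conditional expectation
\[
\Delta_n=\E[D(\rp,\en)\mid \tilde\xi_1,\dots,\tilde\xi_n],
\]
where $\rp$ is the directing measure of the observations $\tilde\xi_i$ and $D$ is a probability distance. We keep this reduction. CDR then proceed in three stages. They refine an inequality of Siegmund and Teicher (Chow and Teicher (1997), Section 10.3) to show that the supremum over $n$ of the normalized $D(\rp,\en)$ is integrable. They remove the conditioning by the argument of Blackwell and Dubins (1962). Finally, they find the explicit constants from the Hartman--Wintner law of the iterated logarithm. Dolera and Regazzini (2019) prove the refined inequality in detail and extend the same scheme to other Wasserstein distances and other estimators. For one future observation and uniform distances over classes of sets, iterated logarithm rates are studied by Berti, Pratelli and Rigo (2018).

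Here the three stages are replaced by a single one. The sequence $n\Delta_n$ is a submartingale, so it is enough to control $D(\rp,\en)$ at the times $n=\lfloor c^k\rfloor$, and the fluctuations between those times never have to be estimated. At those times, the normalized excesses over the iterated logarithm boundary have an integrable sum. Conditioning this one random number gives both the rate and the constant.

Several ingredients have precedents. Berti, Crimaldi, Pratelli and Rigo (2009), in proving their Theorem 2, use the submartingale property of $n$ times the uniform distance between empirical and predictive measures. Exponential bounds along geometric times go back to the classical proofs of the law of the iterated logarithm, such as Kolmogorov (1929). Manole and Ramdas (2021) combine them with convexity to treat divergences of the empirical measure of independent and identically distributed (i.i.d.) observations. Applying L\'evy's theorem to a dominating variable is also the idea behind the Blackwell--Dubins argument. Our contribution is to take the sum of the excesses as that variable, and to bound its mean by an estimate that can be integrated over any family of bounded test functions.

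Section \ref{s:prel} fixes the notation, Section \ref{s:main} states the theorems and compares them with those of CDR, and Section \ref{s:proofs} proves them.

\section{Preliminaries}\label{s:prel}

The setting is that of CDR. We recall first the probabilistic facts and then the metrics.

\subsection{Exchangeable observations}

Let $\X$ be a Borel subset of a Polish space. For a separable metric space $\mathbb S$, let $[\mathbb S]$ be the set of its Borel probability measures (p.m.'s), with the weak topology. Write $\p(f):=\int f\,\ud\p$. Let $\rho$ be a p.m.\ on $\X^\infty$ under which the coordinates $\tilde\xi_1,\tilde\xi_2,\dots$ are exchangeable, and put
\[
\F_n:=\sigma(\tilde\xi_1,\dots,\tilde\xi_n),\qquad \en:=\frac1n\sum_{i=1}^n\delta_{\tilde\xi_i},\qquad b_n:=\sqrt{\frac{n}{\log\log n}}\quad(n\ge3).
\]
By de Finetti's theorem, $\rho=\int\p^\infty\,q(\ud\p)$ for a unique p.m.\ $q$ on $[\X]$, the prior. Moreover, there is a measurable map $\rp:\X^\infty\to[\X]$, the a.s.\ weak limit of $\en$, such that $\rp=\p$ holds $\p^\infty$-a.s. Expectations under $\rho$ and $\p^\infty$ are denoted by $\E$ and $\E_\p$.

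\subsection{Posterior and predictive distributions}

The posterior $q_n$ is a regular conditional distribution of $\rp$ given $\F_n$. The predictive distribution of $(\tilde\xi_{n+1},\dots,\tilde\xi_{n+m})$ is $p_{n,m}=\int\p^m\,q_n(\ud\p)$. With each measurable $D:[\X]^2\to[0,\infty]$ we associate
\begin{equation}\label{e:Delta}
\Delta_n:=\int D(\p,\en)\,q_n(\ud\p)=\E[D(\rp,\en)\mid\F_n].
\end{equation}
We shall use L\'evy's theorem: \emph{if $Z$ is a $\rho$-integrable random number on $\X^\infty$, then $\E[Z\mid\F_n]\to Z$ a.s.} For this and the preceding facts, see Kallenberg (2002).

\subsection{The metrics}

The metrics of type $W$ have the form
\begin{align*}
\ud^{(W)}_{[\X]}(\p,\p')&:=\sum_{j\ge1}2^{-j}|\p(g_j)-\p'(g_j)|,\qquad
\ud^{(W)}_{[[\X]]}(\nu,\nu'):=\sum_{j\ge1}2^{-j}|\nu(h_j)-\nu'(h_j)|,\\
\ud^{(W)}_{[\X^m]}(\nu,\nu')&:=\sum_{j_1,\dots,j_m\ge1}2^{-j_1-\dots-j_m}\,|(\nu-\nu')(g_{j_1}\otimes\dots\otimes g_{j_m})|.
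\end{align*}
In CDR, $\X$ carries a totally bounded metric, and $\{g_j\}$ and $\{h_j\}$ are convergence-determining sequences of nonnegative functions, normalized to have bounded Lipschitz norm one. We need only that each $g_j:\X\to[0,1]$ is measurable, and that each $h_j:[\X]\to[0,1]$ is $1$-Lipschitz for $\ud^{(W)}_{[\X]}$.

For a separable metric space $(\mathbb S,\ud)$, the Gini--Monge--Wasserstein distance of order one and the Prokhorov distance are
\begin{align*}
\ud^{(G)}_{[\mathbb S]}(\nu,\nu')&:=\inf\Big\{\int\ud(x,y)\,\gamma(\ud x\,\ud y):\ \gamma\text{ has marginals }\nu,\nu'\Big\}\in[0,\infty],\\
\ud^{(P)}_{[\mathbb S]}(\nu,\nu')&:=\inf\{\epsilon>0:\ \nu(B)\le\nu'(B^\epsilon)+\epsilon\text{ for all Borel }B\},
\end{align*}
where $B^\epsilon$ is the open $\epsilon$-neighbourhood of $B$. Suppose that a metric on $\X$ is given, and let $\star$ be $G$ or $P$. Then $\ud^{(\star)}_{[[\X]]}$ is built on the ground distance $\ud^{(\star)}_{[\X]}$. Let $\X^m_\sigma$ be $\X^m$ modulo permutations of the coordinates. The distance $\ud^{(\star)}_{[\X^m_\sigma]}$ is built on the ground distance
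\[
\ud^{(\star)}_{\X^m_\sigma}(x,y):=\ud^{(\star)}_{[\X]}\Big(\frac1m\sum_{i=1}^m\delta_{x_i},\frac1m\sum_{i=1}^m\delta_{y_i}\Big),
\]
and is applied to p.m.'s on $\X^m$ through their images in $\X^m_\sigma$.

\section{Main results}\label{s:main}

The first statement contains Theorem 3 of CDR, where the constants are $\sqrt2$ and $\sqrt2\,m$.

\begin{thm}\label{t:W}
For every prior $q$ and every $m\in\N$, one has $\rho$-a.s.
\[
\limsup_{n\to\infty}b_n\,\ud^{(W)}_{[[\X]]}(q_n,\delta_{\en})\le\frac1{\sqrt2},\qquad
\limsup_{n\to\infty}b_n\,\ud^{(W)}_{[\X^m]}(p_{n,m},\en^m)\le\frac m{\sqrt2}.
\]
\end{thm}

Its proof is in Subsection \ref{ss:W}. Next, let $\X=\R$ with the Euclidean metric, and put
\[
F_\p(t):=\p((-\infty,t]),\qquad I(\p):=\int_\R\sqrt{F_\p(t)(1-F_\p(t))}\,\ud t.
\]
Theorem 4 of CDR is the following statement under the first of its two alternative hypotheses.

\begin{thm}\label{t:G}
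Suppose that $\E|\tilde\xi_1|^{2+\delta}<\infty$ for some $\delta>0$ or, more generally, that $\E I(\rp)<\infty$. Then, for every $m\in\N$, one has $\rho$-a.s.
\[
\limsup_{n\to\infty}b_n\,\ud^{(G)}_{[[\R]]}(q_n,\delta_{\en})\le\sqrt2\,I(\rp),\qquad
\limsup_{n\to\infty}b_n\,\ud^{(G)}_{[\R^m_\sigma]}(p_{n,m},\en^m)\le\sqrt2\,I(\rp).
\]
\end{thm}

Its proof is in Subsection \ref{ss:G}. For the last statement, let $\X$ be a Borel subset of a locally compact Polish space with a given metric. Fix compact sets $K_l$ increasing to the whole of that space. For each $l$, split $K_l$ into finitely many Borel sets of diameter at most $1/l$, add the set $K_l^c$, and let $\mathscr A_l$ be the trace of this partition on $\X$. With the convention $1/0=\infty$, put
\[
\Pi_r(\p):=\liminf_{l\to\infty}\sum_{A\in\mathscr A_l}[\p(A)(1-\p(A))]^{1/r},\qquad
\Lambda(\p):=\int_\X\sqrt{\frac1{\p\{x\}}-1}\ \p(\ud x).
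\]

\begin{thm}\label{t:P}
Suppose that $\E\Pi_r(\rp)<\infty$ for some $r>2$ or, more generally, that $\E\Lambda(\rp)<\infty$. Then, for every $m\in\N$, one has $\rho$-a.s.
\begin{align}
\limsup_{n\to\infty}b_n\,\ud^{(P)}_{[\X]}(\rp,\en)&\le\Lambda(\rp)/\sqrt2,\label{e:P0}\\
\limsup_{n\to\infty}b_n\,\big[\ud^{(P)}_{[[\X]]}(q_n,\delta_{\en})\big]^2&\le\Lambda(\rp)/\sqrt2,\label{e:P1}\\
\limsup_{n\to\infty}b_n\,\ud^{(P)}_{[\X^m_\sigma]}(p_{n,m},\en^m)&\le m\,\Lambda(\rp)/\sqrt2.\label{e:P2}
\end{align}
\end{thm}

Its proof is in Subsection \ref{ss:P}. Three comments complete the comparison with CDR.

\begin{remark}
Under the hypothesis on $\Pi_r$, Theorem 5 of CDR asserts that
\[
Y:=\Big(\frac32\limsup_{n\to\infty}\sqrt{\frac n{\log n}}\ \ud^{(P)}_{[\X]}(\rp,\en)\Big)^{1/2}
\]
is a.s.\ finite, and that a.s.
\begin{align*}
\limsup_{n\to\infty}\Big(\frac n{\log n}\Big)^{1/4}\ud^{(P)}_{[[\X]]}(q_n,\delta_{\en})&\le Y,\\
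\limsup_{n\to\infty}\Big(\frac n{\log n}\Big)^{1/8}\ud^{(P)}_{[\X^m_\sigma]}(p_{n,m},\en^m)&\le\sqrt{3Y/2}.
\end{align*}
Since $\sqrt{n/\log n}=o(b_n)$, the bounds \eqref{e:P0}--\eqref{e:P2} show that $Y$ and both left-hand sides vanish a.s. Hence Theorem \ref{t:P} contains that result.
\end{remark}

\begin{remark}
The condition $I(\p)<\infty$ is well known in the i.i.d.\ theory of the empirical Wasserstein distance; see del Barrio, Gin\'e and Matr\'an (1999) and, for a.s.\ rates, Dedecker and Merlev\`ede (2018). As $I$ is translation invariant, Theorem \ref{t:G} covers the Gaussian location model with any prior on the mean, even when $\E|\tilde\xi_1|=\infty$.
\end{remark}

\begin{remark}
Subsection \ref{ss:P} shows that $\Pi_r(\p)<\infty$ forces $\p$ to be purely atomic. Consequently, the auxiliary Proposition 6 of CDR, which claims integrability of $\Pi_r(\rp)$ for certain priors on smooth densities, does not hold as stated. For instance, take $\X=\R^3$, $r=3$, and $q$ the point mass at the standard Gaussian law. The hypotheses of that proposition are met, while $\Pi_3(\rp)=\infty$. None of the three theorems depends on it.
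\end{remark}

\section{Proofs}\label{s:proofs}

The first two subsections contain the whole probabilistic argument. The other three apply it to the three metrics.

\subsection{Excesses at geometric times}

Given $c>1$, put $N_k:=\lfloor c^k\rfloor$ and $\tau_k:=\sqrt{2\log k}$ for $k\ge2$. Note that $\tau_k\ge1$.

\begin{lem}\label{l:excess}
Let $X_1,X_2,\dots$ be i.i.d.\ with values in $[0,1]$ and mean $\theta$. Put $\sigma:=\sqrt{\theta(1-\theta)}$ and $S_n:=\sum_{i\le n}(X_i-\theta)$. Then, with a finite constant $C_c$ depending only on $c$,
\[
\sum_{k\ge2}\E\big(c^{-k/2}|S_{N_k}|-c\,\tau_k\sigma\big)^+\le C_c\,\sigma .
\]
\end{lem}

\begin{proof}
We may assume $\sigma>0$. Put $s_k:=c^{k/2}\sigma$ and $R_k:=\E(|S_{N_k}|-c\,\tau_ks_k)^+$. The claim is that $\sum_kR_k/s_k\le C_c$.

From $|X_1-\theta|\le(1-\theta)X_1+\theta(1-X_1)$ we get $\E|X_1-\theta|\le2\sigma^2$, so that
\begin{equation}\label{e:small}
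R_k\le\E|S_{N_k}|\le2s_k^2 .
\end{equation}
For a second bound, let $a:=\log c$ and $0<\lambda\le a$. Taylor's formula gives $e^u\le1+u+cu^2/2$ for $|u|\le a$. Since $|X_1-\theta|\le1$ and $\E(X_1-\theta)^2\le\sigma^2$, it follows that $\E e^{\pm\lambda S_{N_k}}\le\exp(c\lambda^2s_k^2/2)$. The inequalities $u^+\le e^{\lambda u}/(2\lambda)$ and $e^{|u|}\le e^u+e^{-u}$ now yield
\[
R_k\le\lambda^{-1}\exp\{c\lambda s_k(\lambda s_k/2-\tau_k)\}.
\]
If $\tau_k/s_k\le a$, take $\lambda=\tau_k/s_k$ to get $R_k\le s_kk^{-c}$. Otherwise take $\lambda=a$; the exponent is then negative, so $R_k\le1/a$. Together with \eqref{e:small}, this gives in either case
\[
R_k/s_k\le k^{-c}+\min\{2s_k,\,1/(as_k)\}.
\]
The $s_k$ form a geometric progression with ratio $\sqrt c$. Summing $2s_k$ over $s_k\le1$, and $1/(as_k)$ over $s_k>1$, proves the claim with $C_c=\sum_{k\ge2}k^{-c}+(2+1/a)/(1-c^{-1/2})$.
\end{proof}

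\subsection{The posterior mean distance}

\begin{prop}\label{p:main}
Let $D:[\X]^2\to[0,\infty]$ and $J:[\X]\to[0,\infty]$ be measurable, with $\E J(\rp)<\infty$. Suppose that, for $q$-almost every $\p$, there are a $\sigma$-finite measure space $(T,\mu)$ and a jointly measurable family of functions $f_t:\X\to[0,1]$, $t\in T$, possibly depending on $\p$, such that
\begin{gather*}
D(\p,\en)=\int_T|\en(f_t)-\p(f_t)|\,\mu(\ud t)\qquad(\p^\infty\text{-a.s., for all }n),\\
J(\p)\ge\int_T\sqrt{\p(f_t)(1-\p(f_t))}\,\mu(\ud t).
\end{gather*}
Then the sequence \eqref{e:Delta} satisfies $\limsup_nb_n\Delta_n\le\sqrt2\,J(\rp)$, $\rho$-a.s.
\end{prop}

\begin{proof}
Put $V_n:=nD(\rp,\en)$. Under $\p^\infty$ one has a.s.\ $V_n=\int_T|S_n(t)|\,\mu(\ud t)$, where
\[
S_n(t):=\sum_{i\le n}\big(f_t(\tilde\xi_i)-\p(f_t)\big)
\]
is a centred random walk. For $n\le N$ and $A\in\F_n$, Jensen's inequality gives $\E_\p[|S_n(t)|1_A]\le\E_\p[|S_N(t)|1_A]$. Integrate first in $t$ and then in $\p$ to get $\E[V_n1_A]\le\E[V_N1_A]$. Thus
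\begin{equation}\label{e:sub}
n\Delta_n=\E[V_n\mid\F_n]\le\E[V_N\mid\F_n]\qquad(\rho\text{-a.s.},\ n\le N).
\end{equation}

Fix $c>1$ and consider the sum of the excesses,
\[
U:=\sum_{k\ge2}\big(c^{-k/2}V_{N_k}-c\,\tau_kJ(\rp)\big)^+ .
\]
Write $\sigma_t:=\sqrt{\p(f_t)(1-\p(f_t))}$. Since $(\int\phi\,\ud\mu)^+\le\int\phi^+\ud\mu$, Tonelli's theorem and Lemma \ref{l:excess} give, for $q$-almost every $\p$,
\[
\E_\p U\le\int_T\sum_{k\ge2}\E_\p\big(c^{-k/2}|S_{N_k}(t)|-c\,\tau_k\sigma_t\big)^+\mu(\ud t)\le C_c\,J(\p).
\]
Hence $\E U<\infty$. By the definition of $U$, we also have $V_{N_k}\le c^{k/2}(c\,\tau_kJ(\rp)+U)$ for every $k\ge2$.

For $n>c$, let $k=k(n)\ge2$ satisfy $c^{k-1}<n\le c^k$. Then $n\le N_k$ and $c^k<cn$, so \eqref{e:sub} yields
\[
b_n\Delta_n\le c^{3/2}\sqrt{\frac{2\log k(n)}{\log\log n}}\ \E[J(\rp)\mid\F_n]+\sqrt{\frac c{\log\log n}}\ \E[U\mid\F_n].
\]
Here $\log k(n)/\log\log n\to1$. By L\'evy's theorem, the two conditional expectations converge a.s.\ to the finite limits $J(\rp)$ and $U$. Therefore $\limsup_nb_n\Delta_n\le c^{3/2}\sqrt2\,J(\rp)$ a.s. Let $c\downarrow1$ along a sequence.
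\end{proof}

\subsection{Proof of Theorem \ref{t:W}}\label{ss:W}

Apply Proposition \ref{p:main} with $D=\ud^{(W)}_{[\X]}$, $T=\N$, $\mu\{j\}=2^{-j}$, $f_j=g_j$ and $J\equiv1/2$. It gives $\limsup_nb_n\Delta_n\le1/\sqrt2$ a.s.

Each $h_j$ is $1$-Lipschitz, so $|q_n(h_j)-h_j(\en)|\le\Delta_n$, and hence $\ud^{(W)}_{[[\X]]}(q_n,\delta_{\en})\le\Delta_n$. Since the $g_j$ take values in $[0,1]$, changing one factor at a time gives
\[
\Big|\prod_{i=1}^m\p(g_{j_i})-\prod_{i=1}^m\en(g_{j_i})\Big|\le\sum_{i=1}^m|\p(g_{j_i})-\en(g_{j_i})|.
\]
Integrate against $q_n(\ud\p)$ and sum with the weights $2^{-j_1-\dots-j_m}$ to get $\ud^{(W)}_{[\X^m]}(p_{n,m},\en^m)\le m\Delta_n$.\qed

\subsection{Proof of Theorem \ref{t:G}}\label{ss:G}

The moment hypothesis implies $\E I(\rp)<\infty$. Indeed, $F_\p(t)(1-F_\p(t))\le\p\{x:|x|\ge|t|\}$, so the inequalities of Jensen and Markov give
\[
\E I(\rp)\le\int_\R\sqrt{\rho(|\tilde\xi_1|\ge|t|)}\,\ud t\le\int_\R\min\Big\{1,\frac{(\E|\tilde\xi_1|^{2+\delta})^{1/2}}{|t|^{1+\delta/2}}\Big\}\ud t<\infty .
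\]
Apply Proposition \ref{p:main} with $D(\p,\p')=\int_\R|F_\p-F_{\p'}|\,\ud t$, Lebesgue measure on $T=\R$, $f_t=1_{(-\infty,t]}$ and $J=I$. It remains to bound both distances in the theorem by $\Delta_n$.

We use the classical quantile coupling. For $0<u<1$, the quantile function satisfies $F_\p^{-1}(u)\le t$ if and only if $u\le F_\p(t)$. Hence it is jointly measurable in $(\p,u)$, and
\begin{equation}\label{e:quant}
\int_0^1|F_\p^{-1}(u)-F_{\p'}^{-1}(u)|\,\ud u=\int_0^1\!\!\int_\R\big|1_{\{u\le F_\p(t)\}}-1_{\{u\le F_{\p'}(t)\}}\big|\,\ud t\,\ud u=D(\p,\p').
\end{equation}
Thus $\ud^{(G)}_{[\R]}\le D$, and the coupling $q_n\otimes\delta_{\en}$ gives $\ud^{(G)}_{[[\R]]}(q_n,\delta_{\en})\le\Delta_n$.

Now fix the data. Draw $P$ from $q_n$ and, independently, i.i.d.\ variables $\eta_1,\dots,\eta_m$ uniform on $(0,1)$. Put $Z_i:=F_P^{-1}(\eta_i)$ and $Z_i':=F_{\en}^{-1}(\eta_i)$. The vectors $Z$ and $Z'$ have laws $p_{n,m}$ and $\en^m$. Matching $Z_i$ with $Z_i'$ shows that
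\[
\ud^{(G)}_{\R^m_\sigma}(Z,Z')\le\frac1m\sum_{i=1}^m|Z_i-Z_i'|.
\]
By \eqref{e:quant}, the right-hand side has mean $\Delta_n$. Hence $\ud^{(G)}_{[\R^m_\sigma]}(p_{n,m},\en^m)\le\Delta_n$.\qed

\subsection{Proof of Theorem \ref{t:P}}\label{ss:P}

The function $\Lambda$ is measurable, because $(\p,x)\mapsto\p\{x\}=\int1_{\{x=y\}}\,\p(\ud y)$ is. Let $A_l(x)$ be the cell of $\mathscr A_l$ containing $x$. Once $x\in K_l$, this cell has diameter at most $1/l$, so $\p(A_l(x))\to\p\{x\}$. By Fatou's lemma, for $r>2$,
\[
\Lambda(\p)\le\liminf_{l\to\infty}\int_\X\sqrt{\frac1{\p(A_l(x))}-1}\ \p(\ud x)=\liminf_{l\to\infty}\sum_{A\in\mathscr A_l}\sqrt{\p(A)(1-\p(A))}\le\Pi_r(\p).
\]
So it suffices to assume $\E\Lambda(\rp)<\infty$.

Let $D(\p,\p'):=\sup_B|\p(B)-\p'(B)|$ be the total variation distance. It is measurable, since the supremum may be restricted to a countable generating algebra. On any space, total variation dominates the Prokhorov distance, because $B\subset B^\epsilon$.

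If $\Lambda(\p)<\infty$, then $\p\{x\}>0$ for $\p$-almost every $x$. Thus $\p$ is carried by its countable set $T$ of atoms, and so is $\en$, $\p^\infty$-a.s. Consequently,
\[
D(\p,\en)=\frac12\sum_{t\in T}|\en\{t\}-\p\{t\}|,\qquad\Lambda(\p)=\sum_{t\in T}\sqrt{\p\{t\}(1-\p\{t\})}.
\]
Proposition \ref{p:main} applies with $f_t=1_{\{t\}}$, $\mu$ equal to half the counting measure, and $J=\Lambda/2$. It gives
\begin{equation}\label{e:TV}
\limsup_{n\to\infty}b_n\Delta_n\le\Lambda(\rp)/\sqrt2\qquad(\rho\text{-a.s.}).
\end{equation}

To obtain \eqref{e:P0}, use \eqref{e:TV} with the prior $\delta_\p$, where $\Lambda(\p)<\infty$. In that case $\Delta_n=D(\p,\en)$, so \eqref{e:P0} holds $\p^\infty$-a.s. Integration against $q(\ud\p)$ shows that it holds $\rho$-a.s.

To obtain \eqref{e:P1}, let $\epsilon>\sqrt{\Delta_n}$ and let $B\subset[\X]$ be Borel. If $\en\notin B^\epsilon$, then $D(\cdot,\en)\ge\epsilon$ on $B$, and Markov's inequality gives $q_n(B)\le\Delta_n/\epsilon\le\epsilon$. Therefore $q_n(B)\le\delta_{\en}(B^\epsilon)+\epsilon$ for every $B$. It follows that $\ud^{(P)}_{[[\X]]}(q_n,\delta_{\en})\le\sqrt{\Delta_n}$, and \eqref{e:TV} applies.

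Finally, changing one factor at a time shows that the total variation distance between $\p^m$ and $\en^m$ is at most $mD(\p,\en)$. After integration against $q_n(\ud\p)$, that between $p_{n,m}$ and $\en^m$ is at most $m\Delta_n$. Passing to images in $\X^m_\sigma$ cannot increase it. Hence $\ud^{(P)}_{[\X^m_\sigma]}(p_{n,m},\en^m)\le m\Delta_n$, and \eqref{e:P2} follows from \eqref{e:TV}.\qed

\end{document}
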